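# SHARP BOUNDS ON REFERENCE POINTS FOR GENERALIZED SADDLE-POINTS IN NONCONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The generalized Lagrangian of Li, Li, You and Chen depends on a norm and a reference point, and its saddle-points are obtained by moving the reference point to the objective value of the solution. We determine how many reference points are needed when the ordering and constraint cones are orthants, there are $\ell\ge2$ objectives, and the solutions have normals of Hölder order $\gamma\in(0,1)$. First, we construct a regular problem that requires a reference set of Hausdorff dimension at least $(\ell-1)(1-\gamma)$ for every norm, and at least $\ell-1$ for every $l_q$ or polyhedral norm. Then, we construct a norm and a set of dimension $(\ell-1)(1-\gamma)$, both independent of the problem. Under a linear error bound, they give a saddle-point at every Benson properly efficient solution with such a normal. For $\varepsilon$-saddle-points with objective multipliers in a compact set, and bounded efficient fronts with uniform constants, the best worst-case number of reference points has order $\varepsilon^{-(\ell-1)(1-\gamma)/(1+\gamma)}$. The $l_1$ norm does not attain this order.

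**Key words:** *Benson proper efficiency, generalized saddle-point, conic scalarization, reference point, Hausdorff dimension.*

**Mathematics Subject Classification:** *90C26, 90C29, 28A78*

## 1 Introduction

Weighted sums miss properly efficient solutions of nonconvex vector optimization problems. A standard remedy is to add the distance to a reference point $p$, and to minimize
$$\langle\mu,f(x)\rangle+\alpha\|f(x)-p\|.$$
Gasimov [4] introduced this conic scalarization for proper efficiency in the sense of Benson [1]. Kasimbeyli [8, 9] showed that it generates every properly efficient solution for the orthant and the $l_1$ norm; see also [19]. Extensions to general spaces were obtained in [3, 5]. Other methods keep the reference point fixed and vary the norm or its weights [7, 14, 17]. As far as we know, the necessary conditions for conic scalarization either put $p$ at the objective value of the solution or leave it unrestricted, and the size of the smallest sufficient set of reference points has not been determined.

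By image space analysis, Li, Li, You and Chen [12] built a generalized Lagrangian for cone-constrained problems from this scalarization. They point out that $p$ may be chosen freely, and a saddle-point does imply proper efficiency for every $p$. The proof of their existence result [12, Theorem 4.6], however, takes $p=f(\bar x)$. Each solution value thus receives its own Lagrangian, and the reference points fill the efficient front, which typically has dimension $\ell-1$. One may ask whether one reference point, or a small set fixed in advance, would be enough, perhaps with a better norm.

We answer this question for orthant cones in terms of the Hölder order $\gamma\in(0,1)$ of the normals to the front (Definition 2.4).

1. There is a problem with $C^{1,\gamma}$ objectives and affine constraints whose feasible points all satisfy the hypothesis of [12, Theorem 4.6], with the following property. For every norm, a reference set of dimension less than $(\ell-1)(1-\gamma)$ gives saddle-points only at a null set of solutions. For $l_q$ norms and polyhedral norms, the threshold is $\ell-1$.
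2. There is one norm that attains the bound $(\ell-1)(1-\gamma)$ for every $\gamma$. The reference set depends only on $\ell$ and $\gamma$. It serves every Benson properly efficient solution with a $\gamma$-normal in every problem that satisfies a linear error bound.
3. Suppose that an error $\varepsilon$ is allowed, the objective multipliers stay in a compact set, and the front is bounded with uniform constants. Under the same error bound, this norm needs $O(\varepsilon^{-(\ell-1)(1-\gamma)/(1+\gamma)})$ reference points. No norm has a better worst-case order, and the $l_1$ norm can require at least a constant times $\varepsilon^{-(\ell-1)/(1+\gamma)}$.

Section 2 fixes the notation and reduces the saddle-point criterion to a scalar inequality. Section 3 contains the example and the lower bounds. Section 4 constructs the optimal norm and the reference sets.

## 2 Preliminaries

Throughout, $\ell\ge2$, $d=\ell-1$, $C=\mathbb R^\ell_+$ and $D=\mathbb R^m_+$. We write $|\cdot|$ for the Euclidean norm and its operator norm, and $\|\cdot\|$ for an arbitrary norm on $\mathbb R^\ell$. The vector of ones is $\mathbf 1$, and $e_\ell$ is the last unit vector. Outer Lebesgue measure, $d$-dimensional Hausdorff measure and Hausdorff dimension are denoted by $\operatorname{vol}$, $\mathsf H^d$ and $\dim$; see [2].

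Let $X\subset\mathbb R^n$, $f:\mathbb R^n\to\mathbb R^\ell$ and $g:\mathbb R^n\to\mathbb R^m$. We study
$$(P)\qquad \min{}_C\ f(x)\quad\text{s.t.}\quad g(x)\in D,\ x\in X,$$
with feasible set $S$. A point $\bar x\in S$ is *Benson properly efficient* if $\operatorname{cl\,cone}(f(\bar x)-f(S)-C)\cap C=\{0\}$. The augmented dual cones are
$$C^{a\sharp}=\{(\mu,\alpha)\in\mathbb R^\ell\times\mathbb R_+:\ \langle\mu,y\rangle>\alpha\|y\|\ \ \forall y\in C\setminus\{0\}\},$$
$$D^{a*}=\{(\lambda,\beta)\in\mathbb R^m\times\mathbb R_+:\ \langle\lambda,v\rangle\ge\beta\|v\|_1\ \ \forall v\in D\}.$$
The set $D^{a\sharp}$ is defined with strict inequality on $D\setminus\{0\}$. For $(\mu,\alpha)\in C^{a\sharp}$, the function $\varphi(z)=\langle\mu,z\rangle+\alpha\|z\|$ is sublinear and $C$-increasing. The Lagrangian of [12], with the $l_1$ norm on $\mathbb R^m$, is
$$L_p(x,\mu,\alpha,\lambda,\beta)=\varphi(f(x)-p)-\varphi(-p)-\langle\lambda,g(x)\rangle+\beta\|g(x)\|_1 .$$

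**Definition 2.1.** Let $\varepsilon\ge0$. A point $p$ *$\varepsilon$-reaches* $\bar x\in S$ with $(\mu,\alpha)\in C^{a\sharp}$ if some $(\bar\lambda,\bar\beta)\in D^{a*}$ satisfies
$$L_p(\bar x,\mu,\alpha,\lambda,\beta)\le L_p(\bar x,\mu,\alpha,\bar\lambda,\bar\beta)\le L_p(x,\mu,\alpha,\bar\lambda,\bar\beta)+\varepsilon \tag{2.1}$$
for all $x\in X$ and $(\lambda,\beta)\in D^{a*}$. A set $\Omega\subset\mathbb R^\ell$ $\varepsilon$-reaches $\bar x$ if one of its points does. When $\varepsilon=0$, we say *reaches*.

For $\varepsilon=0$, (2.1) is the generalized saddle-point criterion of [12]. All multipliers may depend on $\bar x$. Put $\mathcal E_{\bar x}=\{(f(\bar x)-f(x),g(x)):x\in X\}-(C\times D)$, and consider the regularity condition
$$\operatorname{cl\,cone}(\mathcal E_{\bar x})\cap(C\times D)=\{0\}. \tag{2.2}$$

**Theorem 2.2** ([12, Theorems 4.4, 4.6 and Corollary 4.5])**.** *If some $p$ reaches $\bar x$, then $\bar x$ is Benson properly efficient. If in addition $(\bar\lambda,\bar\beta)\in D^{a\sharp}$, then (2.2) holds. Conversely, if $\|\cdot\|=\|\cdot\|_1$ and $\bar x\in S$ satisfies (2.2), then $p=f(\bar x)$ reaches $\bar x$.*

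We say that (P) satisfies the *linear error bound* if, for some $\rho>0$,
$$\operatorname{dist}(f(x),f(S)+C)\le\rho\operatorname{dist}(g(x),D),\quad\forall x\in X. \tag{2.3}$$
This holds, for instance, if $f$ is Lipschitz and $\operatorname{dist}(x,S)$ is bounded on $X$ by a multiple of $\operatorname{dist}(g(x),D)$.

**Lemma 2.3.** *Let $\bar x\in S$ and $(\mu,\alpha)\in C^{a\sharp}$. If $p$ $\varepsilon$-reaches $\bar x$ with $(\mu,\alpha)$, then*
$$\varphi(f(\bar x)-p)\le\varphi(f(x)-p)+\varepsilon,\quad\forall x\in S. \tag{2.4}$$
*Under (2.3), the converse also holds.*

*Proof.* For $(\lambda,\beta)\in D^{a*}$, the term $-\langle\lambda,g\rangle+\beta\|g\|_1$ is nonpositive on $S$. Taking $(\lambda,\beta)=0$ in (2.1) therefore gives (2.4).

Conversely, let $A$ be a Lipschitz constant of $\varphi$. By (2.3), (2.4) and monotonicity,
$$\varphi(f(\bar x)-p)\le\varphi(f(x)-p)+A\rho\operatorname{dist}(g(x),D)+\varepsilon,\quad\forall x\in X.$$
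Take $\bar\beta=A\rho$ and $\bar\lambda=\bar\beta\mathbf 1$. The constraint term becomes $2\bar\beta\sum_j\max\{0,-g_j(x)\}$. It vanishes at $\bar x$ and is at least $A\rho\operatorname{dist}(g(x),D)$, so (2.1) follows. □

If $\bar x$ is Benson properly efficient, then $\min_i v_i$ is negative on the compact set of unit vectors of $\operatorname{cl\,cone}(f(\bar x)-f(S))$. Hence, for some $\theta>0$,
$$\min_i v_i\le-\theta|v|,\quad\forall v\in f(\bar x)-f(S). \tag{2.5}$$

**Definition 2.4.** Let $0<\gamma\le1$. A vector $\nu\in\operatorname{int}C$ is a *$\gamma$-normal* at $\bar x\in S$ if, for some $M\ge0$,
$$\langle\nu,v\rangle\le M|v|^{1+\gamma},\quad\forall v\in f(\bar x)-f(S). \tag{2.6}$$

**Remark 2.5.** It is enough to verify (2.6) for small $v$. Suppose that $\bar x$ is Benson properly efficient and that $f(S)+C$ is bounded near $f(\bar x)$ by a $C^{1,\gamma}$ hypersurface. Then the inner normal is a $\gamma$-normal: Taylor's formula gives (2.6), and proper efficiency makes the normal strictly positive. For $\gamma=1$ one obtains proximal normals, which were applied to proper efficiency in [11].

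## 3 Lower Bounds for the Set of Reference Points

In this section $0<\gamma<1$ is fixed. All lower bounds come from one problem, built from a Weierstrass series.

**Example 3.1.** Choose an integer $b\ge2$ with
$$\frac1{2(b^{1-\gamma}-1)}+\frac{2\sqrt d}{b^\gamma-1}\le\frac1{16}. \tag{3.1}$$
Put $\delta_k=b^{-k}$ and $Q=[0,2\pi]^d$, and define
$$w(\tau)=\sum_{k\ge1}\delta_k^{1+\gamma}\cos(\tau/\delta_k),\qquad h(t)=\sum_{i=1}^d\big(w(t_i)-t_i\big),\qquad y(t)=(t,h(t)).$$
Then $|w'|\le1/32$. Splitting the series where $\delta_k$ is comparable to the increment shows that $w'$ is $\gamma$-Hölder. Let
$$X=Q\times[-1,1],\qquad f(t,x_\ell)=y(t)+x_\ell e_\ell,\qquad g(t,x_\ell)=(x_\ell,-x_\ell).$$
We call this problem $(P_\gamma)$ and identify its feasible set $Q\times\{0\}$ with $Q$. It satisfies (2.3) with $\rho=1$.

For $\bar x\in S$, $x\in X$ and $z=f(x)-f(\bar x)$, the bound on $w'$ gives
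$$\langle\mathbf 1,z\rangle+\tfrac12\|z\|_1+|x_\ell|\ge0 .$$
Thus, for the $l_1$ norm, $f(\bar x)$ reaches $\bar x$ with $(\mu,\alpha)=(\mathbf 1,\frac12)$ and $(\bar\lambda,\bar\beta)=(\mathbf 1,\frac12)\in D^{a\sharp}$. By Theorem 2.2, every feasible point is Benson properly efficient and satisfies (2.2).

Every $v\in f(S)-f(S)$ has $|\langle\mathbf 1,v\rangle|\le\frac12\|v\|_1$, so (2.5) holds with $\theta=1/(4\ell)$. The vectors $\nu(t)=(-\nabla h(t),1)$ lie in a compact subset of $\operatorname{int}C$, and for some $M_0$,
$$|\langle\nu(t),y(t')-y(t)\rangle|\le M_0|t'-t|^{1+\gamma}. \tag{3.2}$$
Hence every solution has a $\gamma$-normal, with uniform constants.

The tangent hyperplane at $y(t)$ is parametrized by $T_ts=(s,\langle\nabla h(t),s\rangle)$, $s\in\mathbb R^d$. We have $|T_t|\le\Theta:=2\sqrt d$. Let $G_k$ be the set of $t$ such that the closed ball of radius $\delta_k$ about $t$ lies in $Q$ and
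$$t_i/\delta_k\in[-\tfrac14,\tfrac14]+2\pi\mathbb Z,\qquad i=1,\dots,d.$$
At these points, the front bends below its tangent hyperplane at scale $\delta_k$.

**Lemma 3.1.** (i) *If $t\in G_k$ and $|s|=\delta_k$, then $y(t)+T_ts=y(t+s)+\tau e_\ell$ with $\tau\ge\delta_k^{1+\gamma}/16$.*

(ii) *For almost every $t\in Q$, the set $\{k:t\in G_k\}$ has positive natural density. Moreover, $\operatorname{vol}(G_1\cap G_k)$ has a positive limit.*

*Proof.* (i) We estimate $h(t+s)-h(t)-\langle\nabla h(t),s\rangle$ term by term. Since $\cos\ge\frac14$ on $[-\frac54,\frac54]$, the terms of index $k$ contribute at most $-\delta_k^{1+\gamma}/8$. The terms of index $j<k$ contribute at most $\frac12\delta_j^{\gamma-1}\delta_k^2$, by the bound on their second derivatives. The terms of index $j>k$ contribute at most $2\sqrt d\,\delta_j^\gamma\delta_k$, by the bound on their first derivatives. Summing over $j$ and using (3.1) gives the claim.

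(ii) The map $t\mapsto bt$ on $(\mathbb R/2\pi\mathbb Z)^d$ is mixing, and the ball condition holds at each interior point of $Q$ for large $k$. The first assertion follows from Birkhoff's ergodic theorem. The second follows from mixing and $\operatorname{vol}(G_1)>0$. □

We prove the main lower bound for a wider class of functions, which also allows weights inside the norm. Fix any norm $\|\cdot\|$, and in the rest of this section write
$$\varphi(z)=\langle\mu,z\rangle+\alpha\|Wz\|,$$
where $W$ is an invertible matrix and $\alpha\ge0$. For $K\ge1$, call $(p,W,\mu,\alpha)$ *$K$-admissible* if $|\mu|,\alpha,|W|,|W^{-1}|\le K$ and
$$\varphi(y(t)-p+\tau e_\ell)\ge\varphi(y(t)-p)+\tau/K,\quad\forall t\in Q,\ \tau\ge0. \tag{3.3}$$
It is *admissible* if it is $K$-admissible for some $K$.

If $W=\mathrm{Id}$ and $(\mu,\alpha)$ ranges over a compact subset of $C^{a\sharp}$, then one $K$ works for all $p$, because $\mu_\ell-\alpha\|e_\ell\|$ is bounded away from zero. The augmented weighted Tchebycheff functions of [17], with positive weights and a reference point below $f(S)$, are also admissible.

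Put $\varepsilon_k=\delta_k^{1+\gamma}/(32K)$. Suppose that a $K$-admissible quadruple satisfies
$$\varphi(y(t)-p)\le\varphi(y(t')-p)+\varepsilon,\quad\forall t'\in Q, \tag{3.4}$$
where $t\in G_k$ and $\varepsilon\le\varepsilon_k$. With $z=y(t)-p$, Lemma 3.1(i) and (3.3) give
$$\varphi(z+T_ts)\ge\varphi(z)+\varepsilon_k\quad\text{whenever }|s|=\delta_k. \tag{3.5}$$

The next lemma limits the number of places where a norm can satisfy (3.5). Its second step is Alexandrov's argument for the normal mapping of a convex function; see [6, Chapter 1]. Distances between pairs $(p,W)$ are measured by $|Wp-W'p'|+|W-W'|$. This metric is locally bi-Lipschitz equivalent to the Euclidean one, so it gives the same Hausdorff dimension.

**Lemma 3.2.** *Fix the norm, $K\ge1$ and $j\ge1$. There is a constant $A$ with the following property. Let $k\ge j$, and let $\mathcal B$ be a set of pairs $(p,W)$ of diameter at most $\delta_k$. Let $E$ be the set of $t\in G_j\cap G_k$ that satisfy (3.4) with $\varepsilon=\varepsilon_k$ for some $K$-admissible quadruple with $(p,W)\in\mathcal B$. Then*
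$$\operatorname{vol}(E)\le A\,\delta_k^{d(1-\gamma)} .$$
*If the norm is polyhedral, then $\operatorname{vol}(E)\le A\,\delta_k^d$.*

*Proof.* Write $\delta=\delta_k$. All constants below depend only on $(P_\gamma)$, the norm, $K$ and $j$. By enlarging $A$, we may assume that $\delta$ is small. We may also assume that $E\neq\emptyset$.

Choose a quadruple for each $t\in E$, and let $(p_0,W_0)$ be one of the chosen pairs. For every chosen pair $(p,W)$ and all $y$ in a fixed bounded set,
$$W(y-p)=W_0(y-p_0)+O(\delta),\qquad W^{-1}W_0=\mathrm{Id}+O(\delta). \tag{3.6}$$
If $z=y(t)-p$ has $|z|<2\Theta\delta$, then $y(t)=p_0+O(\delta)$. These points $t$ have total measure $O(\delta^d)$, and we discard them. For each remaining $t$, put
$$\mathcal D_t=\{z+T_ts:|s|\le\delta\}.$$
Every $z'\in\mathcal D_t$ satisfies $|z|/2\le|z'|\le 3|z|/2$.

*Step 1. There is $c_1>0$ such that $|\langle\nu(t),z'\rangle|\ge c_1|z'|$ for all $z'\in\mathcal D_t$.*

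Since $\langle\nu(t),z'\rangle=\langle\nu(t),z\rangle$, it suffices to treat $z$. Write
$$\hat z=z/|z|=T_ts+\vartheta e_\ell,\qquad \vartheta=\langle\nu(t),\hat z\rangle .$$
We may assume $|\vartheta|\le\frac12$, so that $|s|\ge1/(2\Theta)$. Let $A_1$ be a common Lipschitz constant of the functions $\varphi$. For $r\ge-|z|$, positive homogeneity gives
$$r\varphi(\hat z)=\varphi(z+r\hat z)-\varphi(z)\ge\varphi(z+rT_ts)-\varphi(z)-A_1|r||\vartheta|.$$
Take first $r=\delta_j/|s|$ and then $r=-\delta/|s|\ge-|z|$. By (3.5) at the scales $j$ and $k$,
$$\frac{\varepsilon_j}{2\Theta\delta_j}-A_1|\vartheta|\le\varphi(\hat z)\le A_1|\vartheta| .$$
Hence $|\vartheta|$ is bounded away from zero.

*Step 2. Each disc $\mathcal D_t$ uses a definite part of the dual unit sphere.*

Let $\Sigma$ be the unit sphere of the dual norm. Let $\Sigma_t$ be the set of all subgradients of $\|\cdot\|$ at points of $W\mathcal D_t$. Since $0\notin\mathcal D_t$, it is a compact subset of $\Sigma$.

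Let $\zeta\in\mathbb R^d$ with $|\zeta|<\varepsilon_k/\delta$. By (3.5), the convex function $s\mapsto\varphi(z+T_ts)-\langle\zeta,s\rangle$ attains its minimum over $|s|\le\delta$ at an interior point. Therefore
$$\zeta=T_t^{\top}(\mu+\alpha W^{\top}\xi)\quad\text{for some }\xi\in\Sigma_t .$$
So the image of $\Sigma_t$ under a map with Lipschitz constant $\Theta K^2$ contains a ball of radius $\delta^\gamma/(32K)$ in $\mathbb R^d$. It follows that
$$\mathsf H^d(\Sigma_t)\ge c_2\,\delta^{d\gamma},\qquad c_2>0. \tag{3.7}$$

Now take a maximal $\delta$-separated family $t^1,\dots,t^N$ among the remaining points, with chosen pairs $(p_i,W_i)$.

*Step 3. A ray from the origin meets only $O(1)$ of the sets $W_i\mathcal D_{t^i}$.*

Write the ray as $\mathbb R_+W_0e$ with $|e|=1$. Suppose that $W_iz'=r_iW_0e$ with $z'\in\mathcal D_{t^i}$ and $r_i>0$. By (3.6),
$$y(t^i)=p_0+r_ie+O(\delta),\qquad z'=r_i(e+O(\delta)).$$
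Step 1 gives $|\langle\nu(t^i),e\rangle|\ge c_1/2$ for small $\delta$. For two such indices $i,i'$,
$$y(t^{i'})-y(t^i)=(r_{i'}-r_i)e+O(\delta).$$
Taking the inner product with $\nu(t^i)$ and using (3.2), we obtain
$$|t^{i'}-t^i|\le|r_{i'}-r_i|+O(\delta)\le A_2\big(|t^{i'}-t^i|^{1+\gamma}+\delta\big).$$
Thus $|t^{i'}-t^i|$ is either at most $2A_2\delta$ or at least $(2A_2)^{-1/\gamma}$. Divide $Q$ into a fixed number of pieces of diameter less than $(2A_2)^{-1/\gamma}$. By $\delta$-separation, each piece contains $O(1)$ of these points.

*Step 4. Counting.*

A point $\xi\in\Sigma$ is a subgradient of the norm at $z'\ne0$ exactly when $z'$ is an outer normal to the dual ball at $\xi$. The boundary of a convex body has finite $\mathsf H^d$-measure, and $\mathsf H^d$-almost all of its points have a unique outer normal ray [15, Section 2.2]. By Step 3, almost every $\xi$ belongs to $O(1)$ of the sets $\Sigma_{t^i}$. Summing (3.7) yields $N=O(\delta^{-d\gamma})$.

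If the norm is polyhedral, (3.7) shows that each $\Sigma_{t^i}$ meets the relative interior of a facet of the dual ball. Each $W_i\mathcal D_{t^i}$ then meets one of finitely many fixed rays, and $N=O(1)$.

In both cases, maximality gives $\operatorname{vol}(E)=O((N+1)\delta^d)$. □

**Theorem 3.3.** *Let $\|\cdot\|$ be any norm on $\mathbb R^\ell$, and let $\mathcal P$ be a set of pairs $(p,W)$ with $\dim\mathcal P<(\ell-1)(1-\gamma)$. For almost every $t\in Q$, no admissible quadruple with $(p,W)\in\mathcal P$ satisfies (3.4) with $\varepsilon=0$.*

*In particular, a set $\Omega\subset\mathbb R^\ell$ with $\dim\Omega<(\ell-1)(1-\gamma)$ reaches only a null set of solutions of $(P_\gamma)$.*

*Proof.* Choose $\varsigma$ and $\chi\in(0,1)$ with $\dim\mathcal P<\varsigma<\chi d(1-\gamma)$. Fix positive integers $K,j,k_0$ with $\chi k_0\ge j$. Let $F$ be the set of $t\in G_j$ with the following two properties:

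- (3.4) holds with $\varepsilon=0$ for a $K$-admissible quadruple with $(p,W)\in\mathcal P$;
- for each $k\ge k_0$, we have $t\in G_i$ for some $i\in[\chi k,k]$.

By Lemma 3.1(ii), countably many such sets cover, up to a null set, all $t$ for which a quadruple as in the statement exists. It suffices to show that $F$ is null.

Cover $\mathcal P$ by sets $\mathcal B_a$, $a\in\mathbb N$, of diameter at most $\delta_{k_a}$, where $k_a\ge k_0$ and $\sum_a\delta_{k_a}^{\varsigma}$ is arbitrarily small. Lemma 3.2 applies to $\mathcal B_a$ at every scale $i\in[\chi k_a,k_a]$. Hence
$$\operatorname{vol}(F)\le\sum_a\ \sum_{\chi k_a\le i\le k_a}A\,\delta_i^{d(1-\gamma)}\le A'\sum_a\delta_{k_a}^{\varsigma},$$
with $A'$ independent of the cover. So $\operatorname{vol}(F)=0$. The last assertion follows from Lemma 2.3 with $\mathcal P=\Omega\times\{\mathrm{Id}\}$. □

**Remark 3.4.** The norm in Theorem 3.3 may be chosen after the problem is known. Countable sets have dimension zero, so [12, Theorem 4.6] cannot be extended to a fixed reference point, or to countably many, by any choice of norm.

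For the usual norms the bound is larger. Call a norm *tame* if there are countably many lines through the origin such that every nonzero $z$ outside them has the following property: for some two-dimensional subspace $V$, the restriction of the norm to $z+V$ is $C^2$ near $z$.

Norms of class $C^2$ away from the origin are tame. A polyhedral norm is tame: exclude the lines through the vertices of its ball. An $l_q$ norm with $1<q<\infty$ is tame: exclude the axes, and use two nonzero coordinates of $z$.

**Theorem 3.5.** *If the norm is tame and $\mathsf H^{\ell-1}(\Omega)=0$, then $\Omega$ reaches only a null set of solutions of $(P_\gamma)$.*

*Proof.* Let $\mathbb Ra_i$ be the exceptional lines, with $\mathbb Re_\ell$ added to the list. Suppose that $t$ lies in infinitely many $G_k$ and is reached by $p\in\Omega$. Put $z=y(t)-p$. By Lemma 2.3 and (3.5), for every unit vector $s$,
$$\varphi(z+\delta_kT_ts)+\varphi(z-\delta_kT_ts)-2\varphi(z)\ge2\varepsilon_k$$
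for infinitely many $k$. Since $\varepsilon_k/\delta_k^2\to\infty$, the norm is not $C^2$ near $z$ along any line through $z$ parallel to the tangent hyperplane.

Every two-dimensional subspace contains a nonzero tangent vector. Thus $z\in\mathbb Ra_i$ for some $i$. If $z\neq0$, the norm is affine near $z$ along this line, so $\langle\nu(t),a_i\rangle\ne0$. If $z=0$, the same conclusion holds with $a_i=e_\ell$.

Let $\Pi_i$ be the orthogonal projection onto $a_i^\perp$. Then $\Pi_iy(t)$ belongs to the null set $\Pi_i\Omega$. The map $\Pi_i\circ y$ is a local $C^1$ diffeomorphism wherever $\langle\nu(t),a_i\rangle\neq0$. Hence $t$ lies in a countable union of null sets, and Lemma 3.1(ii) finishes the argument. □

We turn to finite reference sets. Here the multipliers must be normalized, since scaling $(\mu,\alpha)$ towards zero makes the error arbitrarily small.

**Theorem 3.6.** *Fix any norm and a compact set $\Pi\subset C^{a\sharp}$. There is $c>0$ such that, for small $\varepsilon>0$, every set $\Omega$ that $\varepsilon$-reaches all solutions of $(P_\gamma)$ with pairs in $\Pi$ satisfies*
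$$\#\Omega\ge c\,\varepsilon^{-(\ell-1)(1-\gamma)/(1+\gamma)} .$$
*If the norm is polyhedral, then $\#\Omega\ge c\,\varepsilon^{-(\ell-1)/(1+\gamma)}$.*

*Proof.* Choose $K$ such that all quadruples $(p,\mathrm{Id},\mu,\alpha)$ with $(\mu,\alpha)\in\Pi$ are $K$-admissible. Choose $k$ with $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, so that $\delta_k$ is comparable to $\varepsilon^{1/(1+\gamma)}$. By Lemmas 2.3 and 3.2, a single reference point $\varepsilon$-reaches a part of $G_1\cap G_k$ of measure at most $A\delta_k^{d(1-\gamma)}$. In the polyhedral case, this measure is at most $A\delta_k^d$. By Lemma 3.1(ii), $\operatorname{vol}(G_1\cap G_k)$ is bounded away from zero for large $k$. □

These bounds depend only on the efficient front. A device going back to Whitney [18] shows that no finite order of smoothness of the data removes them.

**Corollary 3.7.** *For every integer $q\ge1$ and every $\varsigma<\ell-1$, there is a problem with $C^q$ objectives on a cube, and $g\equiv0$, with the following property. For no norm does a set of dimension at most $\varsigma$ reach all its Benson properly efficient solutions.*

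*Proof.* Choose $\gamma\in(0,1)$ with $d(1-\gamma)>\varsigma$. Put $n=2(q+1)d$, and let $Z\subset[0,1]^n$ be the $n$-th power of $\{\sum_{j\ge1}3e_j4^{-j}:e_j\in\{0,1\}\}$. Split the coordinates into $d$ groups of size $2(q+1)$. In each group, interleave the digits $e_j$, read the result as a binary expansion, and multiply by $2\pi$. This defines a surjection $\iota:Z\to Q$ with $|\iota(x)-\iota(x')|=O(|x-x'|^{q+1})$.

By Whitney's extension theorem [16, Chapter VI], $y\circ\iota$ extends to a $C^{q}$ map $F$ whose derivatives of orders $1,\dots,q$ vanish on $Z$ and whose $q$-th derivatives are Lipschitz. Hence
$$\operatorname{dist}(F(x),y(Q))=O(\operatorname{dist}(x,Z)^{q+1}).$$
Let $R$ be the regularized distance to $Z$ [16, Chapter VI]. It is comparable to $\operatorname{dist}(\cdot,Z)$ and smooth off $Z$, with derivatives of order $i$ of size $O(R^{1-i})$. So $f=F+AR^{q+1}\mathbf 1$ is $C^q$. For large $A$,
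$$f(Z)=y(Q),\qquad f([0,1]^n)\subset y(Q)+C.$$
The set $f(S)+C$ is therefore the same as in $(P_\gamma)$, and every point of $Z$ is Benson properly efficient. If $p$ reaches $x\in Z$, then Lemma 2.3 gives (3.4) at $t=\iota(x)$ with $\varepsilon=0$. Now apply Theorem 3.3. □

## 4 An Optimal Norm and Universal Reference Sets

By Theorem 3.5, a tame norm cannot attain the bound of Theorem 3.3. We construct a norm whose curvature is large on Cantor sets of directions of every dimension.

Let $\sigma$ be a measure on the real line, $0<\kappa\le1$ and $\omega>0$. A point $a$ is *$(\kappa,\omega)$-thick* if
$$\sigma([a-\tau,a])\ge\omega\tau^\kappa\quad\text{and}\quad\sigma([a,a+\tau])\ge\omega\tau^\kappa,\qquad 0<\tau\le1.$$

**Lemma 4.1.** *There is an absolutely continuous probability measure $\sigma$ on $(0,\infty)$, with $I:=\int s^{-1}d\sigma(s)<\infty$, that has the following properties.*

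(i) *Its density is at least a positive multiple of $se^{-s}$. In particular, the points of any compact subset of $(0,\infty)$ are $(1,\omega)$-thick for a common $\omega$.*

(ii) *Let $0<\gamma<1$, and let $J\subset(0,\infty)$ be a nondegenerate compact interval with rational endpoints. There is a nonempty compact set $Z_{\gamma,J}\subset J$ whose points are $(\gamma,\omega)$-thick for a common $\omega$. Each nonempty relatively open subset of $Z_{\gamma,J}$ contains at least $\delta^{-\gamma+o(1)}$ points at mutual distances at least $\delta$, as $\delta\to0$.*

*Proof.* Put $n_\gamma(k)=\max\{0,\lfloor\gamma k-\sqrt k\rfloor\}$. Its increments in $k$ are $0$ or $1$. Define
$$Z_\gamma=\Big\{\sum_{i\ge1}e_i2^{-i}:\ e_i\in\{0,\ n_\gamma(i)-n_\gamma(i-1)\}\Big\}.$$
Let $Z_{\gamma,k}$ be the subset with $e_i=0$ for $i>k$. It consists of $2^{n_\gamma(k)}$ points at mutual distances at least $2^{-k}$. Prescribing finitely many initial digits changes this count only by a constant factor. Thus $Z_\gamma$ has the counting property in (ii).

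Each $n_\gamma(i)$ is nondecreasing in $\gamma$ and lies in $\{0,\dots,i-1\}$. Hence the family $\mathcal F_k=\{Z_{\gamma,k}:0<\gamma<1\}$ has at most $k^2$ members. Let $U_{a,k}$ be the uniform probability measure on $[a-2^{1-k},a+2^{1-k}]$, and put
$$\sigma_0=\sum_{k\ge1}k^{-4}\sum_{F\in\mathcal F_k}\frac1{\#F}\sum_{a\in F}U_{a,k}.$$
This is a finite, absolutely continuous measure on $[-1,2]$.

Each $a\in Z_\gamma$ is within $2^{-k}$ of $Z_{\gamma,k}$. So both intervals of length $2^{-k}$ with endpoint $a$ have $\sigma_0$-measure at least
$$\tfrac14k^{-4}2^{-n_\gamma(k)}\ge c_\gamma2^{-\gamma k},\qquad c_\gamma>0.$$
Therefore the points of $Z_\gamma$ are $(\gamma,\omega)$-thick for $\sigma_0$, with a common $\omega$.

For each rational interval $J$, let $\sigma_J$ and $Z_{\gamma,J}$ be the images of $\sigma_0$ and $Z_\gamma$ under the increasing affine bijection $[-1,2]\to J$. Choose $c_J>0$ so small that $se^{-s}ds+\sum_Jc_J\sigma_J$ integrates $1+s^{-1}$. Normalizing this measure gives $\sigma$. □

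We average weighted minima against the product measure $\sigma^d$:
$$\psi(u)=\int\min\Big\{\frac{u_1}{s_1},\dots,\frac{u_d}{s_d},u_\ell\Big\}\,d\sigma^d(s),\qquad u\in\mathbb R^\ell .$$
The function $\psi$ is concave and positively homogeneous. It is positive on $\operatorname{int}C$ and zero on the boundary of $C$. With $I_0=\min\{1,I\}$,
$$|\psi(u)-\psi(u')|\le\max\{1,I\}\,\|u-u'\|_1,\qquad \psi(v)\le I_0\min_iv_i\ \text{ if }\min_iv_i\le0. \tag{4.1}$$
For $u\in\operatorname{int}C$ and almost every $s$, exactly one of the $\ell$ linear forms attains the minimum. Denote it by $l_{s,u}$. Dominated convergence shows that $\psi$ is differentiable at $u$, with $\nabla\psi(u)=\int l_{s,u}\,d\sigma^d(s)$. Being concave, $\psi$ is $C^1$ on $\operatorname{int}C$.

Put $\Lambda=1+I$ and define
$$\|u\|_\sigma=\max\big\{\Lambda\langle\mathbf 1,u\rangle-\psi(u),\ -\Lambda\langle\mathbf 1,u\rangle-\psi(-u)\big\}. \tag{4.2}$$
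This function is even and sublinear. On $C\setminus\{0\}$, the first entry is positive and the second is negative, by (4.1). Outside $C\cup(-C)$, the sum of the two entries is positive. Hence $\|\cdot\|_\sigma$ is a norm. It depends only on $\ell$, and we use it for all upper bounds below.

**Lemma 4.2.** *Let $\theta>0$ and $\nu_0\in\operatorname{int}C$. There exist a nonempty bounded open box $U$ with closure in $(0,\infty)^d$, a neighborhood $V$ of $\nu_0$, a compact set $\Pi\subset C^{a\sharp}$ and $A\ge1$ with the following property.*

*Let $\bar x\in S$ satisfy (2.5) with $\theta$, and (2.6) with some $\nu\in V$, $M$ and $\gamma$. Let $a\in U$ have $(\kappa,\omega)$-thick coordinates, let $r>0$, and put $p=f(\bar x)+r(a,1)$. Then, for some $(\mu,1)\in\Pi$,*
$$\varphi(f(\bar x)-p)-\varphi(f(x)-p)\le\max\big\{0,\ AM|v|^{1+\gamma}-A^{-1}\omega r^{-\kappa}|v|^{1+\kappa}\big\} \tag{4.3}$$
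*for all $x\in S$, where $v=f(\bar x)-f(x)$.*

*Proof.* *Step 1. The multiplier.* The ratio $\psi(u)/\langle\nu_0,u\rangle$ attains its maximum $c_0>0$ over $C\setminus\{0\}$ at an interior point, which we scale to $(a_0,1)$. Thus $\nabla\psi(a_0,1)=c_0\nu_0$.

Choose $c_1>c_0$ with $(c_1-c_0)|\nu_0|<I_0\theta/2$. For small neighborhoods $U$ of $a_0$ and $V$ of $\nu_0$, the vectors
$$\eta=c_1\nu-\nabla\psi(a,1),\qquad a\in U,\ \nu\in V,$$
stay in a compact subset of $\operatorname{int}C$ and satisfy $|\eta|\le I_0\theta/2$. We also take $V$ with compact closure in $\operatorname{int}C$. Set $\mu=\Lambda\mathbf 1+\eta$. For $u\in C\setminus\{0\}$,
$$\langle\mu,u\rangle-\|u\|_\sigma=\langle\eta,u\rangle+\psi(u)>0.$$
So the pairs $(\mu,1)$ lie in a compact subset $\Pi$ of $C^{a\sharp}$.

By (4.2), $\varphi(-u)\ge-\langle\eta,u\rangle-\psi(u)$ for all $u$, with equality on $C$. Take $u=r(a,1)$. The left side of (4.3) is $\varphi(-u)-\varphi(-u-v)$, which is at most
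$$\langle\eta,v\rangle+\psi(u+v)-\psi(u)=c_1\langle\nu,v\rangle-\Delta(u,v), \tag{4.4}$$
where
$$\Delta(u,v)=\psi(u)+\langle\nabla\psi(u),v\rangle-\psi(u+v)\ge0.$$

*Step 2. Reduction to short vectors away from the line $\mathbb Ru$.* By (2.5) and (4.1), the expression (4.4) is at most $-I_0\theta|v|/2+\Lambda\|u\|_1$. It is therefore nonpositive for $|v|\ge Rr$, where $R$ depends only on $\theta$ and $U$. It is also nonpositive if $\langle\nu,v\rangle\le0$.

So assume that $|v|\le Rr$ and $\langle\nu,v\rangle>0$. Let $\tau\ge0$. By (2.5), $|v-\tau u|\ge\theta|v|$. Also $\tau\langle\nu,u\rangle\le\langle\nu,v+\tau u\rangle$, so $\tau|u|$, and hence $|v|$, is at most a constant times $|v+\tau u|$. Consequently,
$$\operatorname{dist}(v,\mathbb Ru)\ge c|v|. \tag{4.5}$$
Here and below, $c$ denotes positive constants depending only on $\theta$, $U$ and $V$.

*Step 3. Growth of $\Delta$.* Suppose first that $r=1$ and $|v|\le r_0$. We choose $r_0>0$, depending on $U$, so small that
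$$u+v=\varrho(a',1),\qquad \tfrac12\le\varrho\le2,\quad a'\in(0,\infty)^d,\quad |a'-a|\le1.$$
Since $\psi(u)=\langle\nabla\psi(u),u\rangle$,
$$\Delta(u,v)=\varrho\int\Big(l_{s,u}(a',1)-\min\Big\{\frac{a'_1}{s_1},\dots,\frac{a'_d}{s_d},1\Big\}\Big)\,d\sigma^d(s),$$
and the integrand is nonnegative.

Choose $i$ for which $|a_i'-a_i|$ is largest. Restrict the integral to those $s$ with $s_j<a_j$ for $j\ne i$ and with $s_i$ strictly between $a_i$ and $(a_i+a_i')/2$. By thickness and Lemma 4.1(i), this set has measure at least $c\,\omega|a_i'-a_i|^\kappa$.

If $a_i'>a_i$, then $l_{s,u}$ is the $i$-th form on this set, and the integrand is at least $a_i'/s_i-1$. If $a_i'<a_i$, then $l_{s,u}$ is the last form, and the integrand is at least $1-a_i'/s_i$. In either case, the integrand is at least $c|a_i'-a_i|$. Since $\operatorname{dist}(v,\mathbb Ru)\le2|a'-a|$, we obtain
$$\Delta(u,v)\ge c\,\omega\operatorname{dist}(v,\mathbb Ru)^{1+\kappa}.$$

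The function $\Delta(u,\cdot)$ is convex and nonnegative, and it vanishes at zero. Thus $\Delta(u,v)\ge\Delta(u,\tau v)$ for $0\le\tau\le1$, and the estimate extends to $|v|\le R$ with a smaller $c$. For general $r$, homogeneity and (4.5) give
$$\Delta(u,v)=r\Delta(u/r,v/r)\ge c\,\omega r^{-\kappa}|v|^{1+\kappa}.$$
Inserting this and (2.6) into (4.4) proves (4.3). □

It remains to place a reference point in a thick direction from every possible value $f(\bar x)$. The next lemma combines two known ideas: thin additive complements [13], and limsup random sets that hit sets of large box dimension [10].

**Lemma 4.3.** *Let $\Gamma\subset\mathbb R^\ell$ be nonempty and compact. Suppose that every nonempty relatively open subset of $\Gamma$ has upper box dimension at least $\varsigma$. Then some set of Hausdorff dimension at most $\ell-\varsigma$ meets every translate of $\Gamma$.*

*Proof.* List a countable base of nonempty relatively open subsets of $\Gamma$ as $O_1,O_2,\dots$, with each member repeated infinitely often. Let $\Gamma$ lie in the ball $B(0,R)$.

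Fix $j$. For arbitrarily small $\varrho>0$, the $\varrho$-neighborhood $O_j^\varrho$ of $O_j$ has volume at least $\varrho^{\ell-\varsigma+1/j}$. Choose $N=\lceil\varrho^{\varsigma-\ell-2/j}\rceil$ independent uniform points in $B(0,j+R+1)$. Take a $\varrho$-net of $B(0,j)$ with $O_j(\varrho^{-\ell})$ points. The probability that $y+O_j^\varrho$ contains none of the random points for some net point $y$ is at most
$$O_j(\varrho^{-\ell})\exp(-c_j\varrho^{-1/j}),\qquad c_j>0.$$
This is less than one for a suitable $\varrho=\varrho_j\le2^{-j}$. Fix a successful choice of $N=N_j$ points, and let $Y_j$ be the union of the open balls of radius $3\varrho_j$ around them. Then $Y_j$ meets $y+O_j$ whenever $|y|\le j$.

Put $\Omega=\bigcap_i\bigcup_{j\ge i}Y_j$. For every $\tau>\ell-\varsigma$ we have $\sum_jN_j\varrho_j^\tau<\infty$, so $\dim\Omega\le\ell-\varsigma$. For any $y$ and $i$, the open set $\bigcup_{j\ge i}Y_j$ meets $y+\Gamma$ in a dense subset of $y+\Gamma$. By Baire's theorem, $\Omega$ meets $y+\Gamma$. □

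**Theorem 4.4.** *Equip $\mathbb R^\ell$ with the norm (4.2). For every $0<\gamma<1$ there is a set $\Omega_\gamma\subset\mathbb R^\ell$ with*
$$\dim\Omega_\gamma=(\ell-1)(1-\gamma)$$
*and the following property. In every problem (P) that satisfies (2.3), $\Omega_\gamma$ reaches every Benson properly efficient solution that has a $\gamma$-normal.*

*Proof.* For rational intervals $J_1,\dots,J_d$ as in Lemma 4.1 and $k\ge1$, consider
$$\Gamma=\{r(a,1):\ a_i\in Z_{\gamma,J_i}\ (i\le d),\ \ 2^{-k}\le r\le2^{1-k}\}.$$
This set is a bi-Lipschitz image of the product of an interval with the sets $Z_{\gamma,J_i}$. By Lemma 4.1(ii), it satisfies the hypothesis of Lemma 4.3 with $\varsigma=1+d\gamma$. There are countably many such $\Gamma$. Let $\Omega_\gamma$ be the union of the sets provided by Lemma 4.3. Then
$$\dim\Omega_\gamma\le\ell-1-d\gamma=d(1-\gamma).$$

Let $\bar x$ be as in the statement, with data $\theta,\nu,M$ in (2.5) and (2.6). Apply Lemma 4.2 with $\nu_0=\nu$, and choose $J_1\times\dots\times J_d\subset U$. The points of all the sets $Z_{\gamma,J_i}$ are $(\gamma,\omega)$-thick for one $\omega$. Choose $k$ so large that $AM\le A^{-1}\omega r^{-\gamma}$ for $r\le2^{1-k}$.

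For the corresponding $\Gamma$, take $p\in\Omega_\gamma\cap(f(\bar x)+\Gamma)$. With $\kappa=\gamma$, the right side of (4.3) is zero. By Lemma 2.3, $p$ reaches $\bar x$.

In particular, $\Omega_\gamma$ reaches all solutions of $(P_\gamma)$. Theorem 3.3 then gives $\dim\Omega_\gamma\ge d(1-\gamma)$. □

The same norm also attains the bound of Theorem 3.6.

**Theorem 4.5.** *Equip $\mathbb R^\ell$ with the norm (4.2), let $0<\gamma<1$, and let (P) satisfy (2.3). Let $E\subset S$ be such that $f(E)$ is bounded. Suppose that the points of $E$ satisfy (2.5) and (2.6) with common constants $\theta,M$ and with normals in a compact subset of $\operatorname{int}C$. Then there are a compact set $\Pi\subset C^{a\sharp}$ and a constant $A'$ such that, for small $\varepsilon>0$, some set of at most*
$$A'\varepsilon^{-(\ell-1)(1-\gamma)/(1+\gamma)}$$
*reference points $\varepsilon$-reaches every point of $E$ with pairs in $\Pi$.*

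*Proof.* Finitely many neighborhoods $V$ from Lemma 4.2 cover the normals, so it suffices to treat one of them. By Lemma 4.1(i), the coordinates of all $a\in U$ are $(1,\omega)$-thick for a common $\omega$.

Let $0<\varrho\le1$. The set $\{r(a,1):a\in U,\ \varrho<r<2\varrho\}$ contains a ball of radius proportional to $\varrho$. Each of its translates therefore meets the lattice $c\varrho\mathbb Z^\ell$, for a fixed $c>0$. For each $\bar x\in E$, choose a lattice point $p=f(\bar x)+r(a,1)$ of this form. By (4.3) with $\kappa=1$, inequality (2.4) holds with error at most
$$\sup_{\tau\ge0}\Big(AM\tau^{1+\gamma}-\frac{\omega\tau^2}{2A\varrho}\Big)=O\big(\varrho^{(1+\gamma)/(1-\gamma)}\big).$$

To count the chosen points, group the half-open lattice cubes into chains of translates along $\mathbf 1$. By (2.5), no point of $f(E)$ dominates another, so $f(E)$ meets at most one cube in each chain. Only $O(\varrho^{-d})$ chains meet a fixed bounded set. Every chosen $p$ is within $O(\varrho)$ of $f(E)$, so $O(\varrho^{-d})$ points are chosen.

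Finally, take $\varrho$ to be a small multiple of $\varepsilon^{(1-\gamma)/(1+\gamma)}$ and apply Lemma 2.3. □

**Example 4.1.** Let $\ell=3$ and $\gamma=\frac12$. By Example 3.1, $(P_{1/2})$ satisfies the hypotheses of Theorems 4.4 and 4.5. The table lists what is needed to reach all its solutions. The last column assumes that $(\mu,\alpha)$ stays in a compact subset of $C^{a\sharp}$, and $c,A$ are positive constants.

| Norm | Dimension for exact saddle-points | Number of points for $\varepsilon$-saddle-points |
|---|---|---|
| $l_1$ | at least $2$ | at least $c\,\varepsilon^{-4/3}$ |
| any norm | at least $1$ | at least $c\,\varepsilon^{-2/3}$ |
| the norm (4.2) | $1$ suffices | $A\,\varepsilon^{-2/3}$ suffice |

The existence results in [9, 12] use the $l_1$ norm and a reference point determined by the solution. They require no $\gamma$-normal, and Theorem 3.5 shows that, for their norm, the dimension $\ell-1$ of the reference set cannot be reduced. Under (2.3), and for solutions with $\gamma$-normals, Theorem 4.4 lowers this dimension with a set fixed before the problem is given. By Theorem 3.3, neither another norm nor variable weights inside a norm can lower it further.

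## 5 Conclusions

We have measured how far the reference point in the saddle-point criterion of [12] can be fixed in advance. For orthant cones, problems with a linear error bound, and Benson properly efficient solutions with $\gamma$-normals, $0<\gamma<1$, the least worst-case dimension of a reference set is $(\ell-1)(1-\gamma)$. One norm attains this value for every such $\gamma$, whereas all $l_q$ and polyhedral norms require dimension at least $\ell-1$. With uniform constants, a bounded front and objective multipliers in a compact set, the same norm needs the optimal order of reference points for $\varepsilon$-saddle-points. General cones, and $\varepsilon$-saddle-points with other normalizations of the multipliers, are not treated here.
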